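# Minimax Model Selection in Ultra-high Dimensional Additive Models with an Unknown Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Criteria of BIC type can select the nonzero components of an additive model among exponentially many covariates when the errors are sub-Gaussian. We determine, up to logarithmic factors, how weak these components may be. The threshold depends on the regularity of the error density, and no tail condition is needed. For uniform, exponential and related errors it is polynomially smaller than the Gaussian threshold. One criterion attains it without knowing the error law, the distribution of the dependent covariates, or the smoothness of each component. For such nonregular errors the oracle property of additive models fails: a single unknown component raises the threshold of another by a power of the sample size.

**Keywords:** Additive models; Information criterion; Minimax lower bound; Nonregular errors; Selection consistency; Ultra-high dimensional models.

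## 1 Introduction

A basic question in variable selection is how weak a relevant covariate can be and still be found among many irrelevant ones. In linear regression, the Bayesian information criterion (BIC) remains consistent in high dimensions once its penalty is enlarged (Chen and Chen, 2008). For additive models, Huang, Horowitz and Wei (2010) studied the adaptive group LASSO, and Lian (2011) studied a modified BIC. Suppose there are $n$ observations, $p$ covariates and boundedly many nonzero components of smoothness $d$. Lian requires their squared norms to be of larger order than $n^{-2d/(2d+1)}\log(np)$, and allows sub-Gaussian in place of Gaussian errors.

For Gaussian noise, sharper results are available. In the white noise model the critical squared norm is of order
$$\frac{\log p}{n}+\Big(\frac{\sqrt{\log p}}{n}\Big)^{4d/(4d+1)}.\tag{1}$$
See Butucea and Stepanova (2017) and Wahl (2014) for selection, and Kotekal and Gao (2023) for detection. Wahl also obtains these two terms, together with a design term, for dependent covariates and a bounded number of components. The threshold (1) is the same as if the other components were known. Such oracle properties are a central feature of additive models (Fan and Jiang, 2005; Horowitz, Klemelä and Mammen, 2006).

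However, some sub-Gaussian laws, such as the uniform, carry much more information than the Gaussian. With one covariate, the resulting faster rates are known for estimation (Jirak, Meister and Reiß, 2014), for linear functionals (Reiß and Selk, 2017), and for testing in a Poisson boundary model (Reiß and Wahl, 2019). Adaptation to an unknown error law has recently been studied for location estimation (Wang and Gao, 2026), linear regression (Compton and Schramm, 2026) and local polynomial regression (Young, Shah and Samworth, 2026). These works do not say how the error law changes the limits of selection in an additive model.

We answer this question. Suppose the squared Hellinger distance between the error density and its translate by $t$ is of order $|t|^\alpha$, where $1\le\alpha\le2$. Let all components have smoothness at least $d$, and put $L=\lceil\log p\rceil$. Under the conditions of Section 2, the critical squared norm for a component of smoothness $d'\ge d$ is, up to powers of $\log n$,
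$$r_n(d')=\frac{L}{n_*}+\Big(\frac{\sqrt L}{n_*}\Big)^{\frac{4d'}{4d'+1}}+\Big(\frac Ln\Big)^{\frac{2d'+1}{\alpha d'+1}},\qquad n_*=n^{\frac{2d+1}{\alpha d+1}}.\tag{2}$$
The first two terms are the Gaussian threshold at an effective sample size $n_*$, which is set by the *other* components. The third comes from components concentrated on a short interval. For $\alpha=2$, (2) reduces to (1). For $\alpha<2$, both the upper and the lower bound are new to our knowledge. At $\alpha=1$, the quantity $n_*^{-1/2}$ is the rate for linear functionals in Reiß and Selk (2017).

For example, take $d=d'=2$ and $p$ polynomial in $n$, and ignore logarithms. Lian's condition asks for $n^{-4/5}$, and the Gaussian threshold is $n^{-8/9}$. For uniform or exponential errors the threshold is $n^{-40/27}$, whereas $n^{-3/2}$ would suffice if the other components were known.

## 2 An Information Criterion Based on Residual Counts

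We observe i.i.d. pairs $(Y_i,X_i)$, $i\le n$, with $X_i\in[0,1]^p$ and
$$Y_i=\sum_{j=1}^pf_j(X_{ij})+\epsilon_i .$$
The intercept is absorbed into the error. Let $S_0$ index the nonconstant components, and take $f_j=0$ for $j\notin S_0$. Write
$$\|f\|^2=\int_0^1\Big(f-\int_0^1 f\Big)^2,\qquad \ell=\log n,\qquad H_g^2(t)=\int\big(\sqrt{g(y-t)}-\sqrt{g(y)}\big)^2dy .$$

Three fixed bounds are given: $M$ for the number of components, an integer $q$ for their smoothness, and a radius $R$. The Hölder ball $\mathcal H(d)$ consists of the functions whose derivatives of all orders below $d$, including order zero, are bounded by $R$, with the highest one Hölder continuous of the remaining order and constant $R$. Let $\mathcal A(d)$ consist of the functions bounded by $R$ that, for every $k\ge1$, are uniformly within $Rk^{-d}$ of a piecewise polynomial of degree less than $q$ on $k$ equal cells. These classes decrease in $d$, and $\mathcal H(d)\subset\mathcal A(d)$ for $d\le q$ by Taylor's theorem.

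The criterion counts residuals in half-lines. Let $\mathcal J$ be the family of open half-lines with endpoint in $n^{-1}\mathbb Z\cap[-n,n]$. Given $J\in\mathcal J$, an observation is a *success* if its residual lies in $J$. Two groups of sizes $b,b'$ with $N,N'$ successes have *contrast*
$$D=\min(b,b')\big(\sqrt{N/b}-\sqrt{N'/b'}\big)^2,\tag{3}$$
with $D=0$ if a group is empty. Split the sample into three parts of size $\lfloor n/3\rfloor$. The choices below may be made in any measurable way.

**Step 1: a preliminary fit.** A *$b$-box* is a set $\{x:x_j\in E_j,\ j\in T\}$, where $|T|\le2M$ and each $E_j$ is a union of at most $b$ intervals with endpoints in $n^{-1}\mathbb Z$. Consider an additive function with at most $M$ nonzero components. It is *acceptable* if its residuals on the first part satisfy $D\le\ell^2(b+L)$ for all $b$, all $J\in\mathcal J$ and all pairs of disjoint $b$-boxes.

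Find the largest $d'\in\ell^{-1}\mathbb N$, $d'\le q$, for which an acceptable function has all its components in $\mathcal A(d')$. Let $\hat f$ be such a function. If there is none, or if $M=1$, put $\hat f=0$. Let $S_1$ index the nonzero components of $\hat f$. When covariate $j$ is examined below, the residuals are $Y_i-\sum_{l\ne j}\hat f_l(X_{il})$.

**Balanced subsamples.** The error of $\hat f$ can be much larger than the component we seek, and under dependence it could be mistaken for an effect of $X_j$. We therefore use subsamples on which the covariates behave as if they were independent.

Let $j\in T\subseteq\{1,\dots,p\}$ and $k\le n/(L\ell)$. Divide $[0,1]$ into $k$ equal cells. A *$(j,k)$-subsample* has exactly $m=\lfloor n/(k\ell)\rfloor$ observations with $X_{ij}$ in each cell. For a set $B$ of cells and $W:[0,1]^T\to[0,1]$, put
$$\tilde\lambda(B)=\sum_{i:\,X_{ij}\in B}W(X_i),\qquad\lambda(B)=mk\int_{x_j\in B}W(x)\,dx_T,\qquad \mathrm{im}(B,W)=\Big(\sqrt{\tilde\lambda(B)}-\sqrt{\lambda(B)}\Big)^2,$$
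where the sum is over the subsample. Write $|B|$ for the number of cells in $B$, and $\eta(W)=(\sup\sqrt W-\inf\sqrt W)^2$.

Let $\mathcal W_T$ contain all functions $W=\Psi(\sum_{l\in T}u_l(x_l))^2$ such that, for some $d'\in[1/2,q]$, every $u_l/2$ belongs to $\mathcal A(d')$, and $\Psi:\mathbb R\to[0,1]$ is monotone with $|\Psi(t)-\Psi(t')|^2\le\ell|t-t'|^{1/d'}$. A subsample is always chosen without looking at the responses of its own part. Cases in which no suitable subsample exists are skipped.

**Step 2: a list of comparisons.** For every $(A,j,k)$ with $j\in A$ and $|A|\le2M$, choose from the second part a $(j,k)$-subsample satisfying
$$\mathrm{im}(B,W)\le\ell^5\{1+|B|\eta(W)\}\quad\text{for all }B\text{ and all }W\in\mathcal W_A.\tag{4}$$
For $J\in\mathcal J$, let $N_a$ be its number of successes in cell $a$. The list $\mathcal L_{jk}$ contains two types of pairs of disjoint sets of cells:

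- (i) all pairs $(B,B')$ with $|B|=|B'|\le L$;
- (ii) the pairs $(\{a\notin F:N_a>t\},\{a\notin F:N_a\le t\})$, for all $A$, all $J$, all $t\in\{0,\dots,n\}$ and all sets $F$ of at most $2L$ cells.

**Step 3: the criterion.** For every $(T,j,k)$ with $j\in T$ and $|T|\le3M$, choose from the third part a $(j,k)$-subsample with $\mathrm{im}(B,W)\le\ell^5L$ for all $B$ occurring in $\mathcal L_{jk}$ and all $W\in\mathcal W_T$. Let $D(j,T)$ be the largest contrast on these subsamples, over all $k$, $J$ and listed pairs. An empty maximum is zero. Define
$$IC(S)=\max_{T\supseteq S\cup S_1,\ |T|\le3M}\ \max_{j\in T\setminus S}D(j,T)\;+\;|S|\,\ell^6L,\tag{5}$$
and let $\hat S$ minimize (5) over $|S|\le M$.

The construction draws on three known ideas: multiscale checking of residuals (Davies and Kovac, 2001), balancing over a function class (Hirshberg and Wager, 2021), and learning a test direction on a separate sample (Janková et al., 2020).

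We use the following conditions.

- **(c1)** For some $\kappa>0$, every subvector $X_T$ with $|T|\le3M$ has a density at least $\kappa$ on $[0,1]^T$.
- **(c2)** The errors are independent of the covariates and have a fixed density $g$ with $H_g^2(t)\le C|t|^\alpha$, where $1\le\alpha\le2$. If $\alpha<2$, the support has a finite upper or lower endpoint $y_0$ with $P(|\epsilon-y_0|\le t)\ge ct^\alpha$ for $0<t\le1$.
- **(c3)** $f_j\in\mathcal H(d_j)$ for $j\in S_0$, where $d\le d_j\le q$ and $d>1/\alpha$ is fixed.
- **(c4)** $|S_0|\le M$, and $n\le p\le\exp(n^\gamma)$ for some $\gamma<1$.

Condition (c1) requires neither smoothness nor an upper bound for the design density. Some joint condition is necessary, since marginal bounds allow two covariates to be almost identical. Condition (c2) holds with $\alpha=2$ for every density with finite Fisher information, including the Cauchy. It holds with $\alpha=1$ for densities of bounded variation that jump at an endpoint, such as the uniform, exponential and Pareto. Gamma and Weibull densities with shape $\alpha\in(1,2)$ give the intermediate cases. For $\alpha=2$, (c3) asks for $d>1/2$, as in Lian (2011).

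**Theorem 1.** *There is a numerical constant $C_0$ with the following property. Assume (c1)–(c4) and*
$$\|f_j\|^2\ge\ell^{C_0}r_n(d_j)\quad\text{for all }j\in S_0 .$$
*Then $P(\hat S=S_0)\to1$, uniformly over the designs and components satisfying these conditions.*

The criterion does not use $g$, $\alpha$, $\kappa$, $d$ or the $d_j$. Adding a standard normal variable to an arbitrary error makes (c2) hold with $\alpha=2$, which gives the next statement.

**Corollary 1.** *Let the errors have any fixed distribution and be independent of the covariates. Add independent $N(0,1)$ variables to the responses. Assume (c1), (c4), and (c3) with $\alpha=2$. Then the criterion is selection consistent if $\|f_j\|^2\ge\ell^{C_0}\{L/n+(\sqrt L/n)^{4d_j/(4d_j+1)}\}$ for all $j\in S_0$.*

## 3 Lower Bound and Failure of the Oracle Property

For $M\ge2$, Theorem 1 cannot be improved beyond logarithmic factors, even if the design and the error law are known.

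**Theorem 2.** *Let $g$ satisfy $H_g^2(t)\le C|t|^\alpha$ with $1\le\alpha\le2$. Let $X$ be uniform on $[0,1]^p$, let $p$ be as in (c4), and fix $d'\ge d>1/\alpha$. For a small constant $c_1>0$, consider all models with $S_0=\{1,j\}$ for some $j\ge2$ and*
$$f_1\in\mathcal H(d),\quad\|f_1\|\ge c_1,\qquad f_j\in\mathcal H(d'),\quad\|f_j\|^2\ge\ell^{-5}r_n(d').$$
*Then $\inf_{\tilde S}\sup P(\tilde S\ne S_0)\to1$, where the infimum is over all selectors and the supremum is over these models.*

The reason is that $f_1$ can be located only to within $\delta=n^{-d/(\alpha d+1)}$. The remaining uncertainty smooths the error density at that scale. For much smaller perturbations, an observation then carries information of order $\delta^{\alpha-2}$, and $n\delta^{\alpha-2}=n_*$. Lemma 4 makes this smoothing precise.

If $f_1$ were known, it could be subtracted, leaving the case $M=1$. There the same criterion does better.

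**Proposition 1.** *Let $M=1$, $K=n^{1/(\alpha d+1)}$ and $\vartheta=\min\{1/2,\ 2d/(2\alpha d+1)\}$. Theorem 1 remains true with $r_n(d_j)$ replaced by*
$$K^{-2d}(L/K)^{\vartheta}+(L/n)^{(2d+1)/(\alpha d+1)}.$$

For comparison, the second term of $r_n(d)$ equals $K^{-2d}(L/K)^{2d/(4d+1)}$, and $\vartheta>2d/(4d+1)$ exactly when $\alpha<2$. So for $\alpha<2$ and $\log p=n^{o(1)}$, one unknown component raises the threshold of another by a power of $n$. This happens even with independent covariates and equally smooth components. At $\alpha=1$, the exponent in Proposition 1 has the form found by Reiß and Wahl (2019) for testing a single boundary.

## 4 Conclusion and Discussion

Under (c1)–(c4), the minimax threshold for selection is (2) up to logarithmic factors, and a single criterion attains it. The error law enters only through $\alpha$. When $\alpha<2$, the threshold of a component also depends on the smoothness of the others, which does not occur in (1).

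We have not optimized the logarithmic factors. The criterion involves exhaustive searches, and we make no claim of computational efficiency. The lower bound also covers densities whose strongest singularity lies inside the support, but the upper bound does not. The cases $\alpha<1$ and $M\to\infty$ are not treated here.

## Appendix: Proofs

Throughout, $n$ is large. The constants $c,C$ may depend on $g$ and on the fixed quantities in the conditions, but not on $C_0$. Exponents in $\ell^C$ are numerical. Put $K=n^{1/(\alpha d+1)}$ and $\delta=K^{-d}$, so that
$$n\delta^\alpha=K\le\sqrt n,\qquad n\delta^{\alpha-2}=n_*.$$
For a sum $Z$ of independent Bernoulli variables, Chernoff's bound gives
$$P\big\{(\sqrt Z-\sqrt{EZ})^2>x\big\}\le2e^{-x}.\tag{6}$$

For the upper bounds we may assume by symmetry that $y_0$ is an upper endpoint. The function $G(t)=P(\epsilon+t>0)^{1/2}$ is nondecreasing, and $|G(t)-G(t')|\le H_g(t-t')$. For every $t\in(0,4R]$ there is $|z|\le C$ with
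$$G(z+t)-G(z)\ge ct^{\alpha/2}.\tag{7}$$
For $\alpha<2$, take $z=-y_0$. For $\alpha=2$, cover a fixed interval over which $G$ increases by $O(1/t)$ steps of length $t$.

Let $d_-$ be the largest multiple of $1/\ell$ not exceeding $d$. Then $\alpha d_->1$, and $h^{-1/d_-}\asymp h^{-1/d}$ for $1/n\le h\le4R$. Medians are taken under Lebesgue measure.

**Lemma 1.** *Let $u/2\in\mathcal A(d')$ with $1/2\le d'\le q$. Put $u_0=u-\mathrm{med}(u)$, let $0<h<\|u_0\|_\infty$, and let $w=\mathrm{Leb}\{|u_0|>h\}$. For some $k\asymp h^{-1/d'}$ there are two sets $B^\pm$, each of $b_0\ge\max(1,cwk)$ of the $k$ cells, with*
$$\inf_{B^+}u-\sup_{B^-}u\ge h/2 .$$
*On one of these sets, $|u_0|>h/2$.*

*Proof.* Approximate $u_0$ within $h/10$ by a piecewise polynomial $P$ on $k_0\asymp h^{-1/d'}$ cells. At least $\max(1,wk_0)$ cells contain a point with $|P|>0.9h$. Cut each cell into $C_q\ge8q$ equal parts, and let $k=C_qk_0$. If $C_q$ is large, Markov's inequality for polynomials shows that each such cell has a part on which $|P|\ge0.8h$. On at least half of these parts $P$ has the same sign, say positive. They form $B^+$, and $u_0\ge0.7h$ there.

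The set $\{P\le h/10\}$ has measure at least $1/2$ and consists of at most $qk_0$ intervals. It therefore contains at least $k/2-2qk_0\ge k_0$ small cells, on which $u_0\le0.2h$. Choose $B^-$ among them. ∎

**Lemma 2.** *Let $M\ge2$, $\Delta_l=f_l-\hat f_l-\mathrm{med}(f_l-\hat f_l)$ and $\tau^\alpha=\ell^3(K+L)/n$. With probability tending to one, for all $l$ we have $\hat f_l\in\mathcal A(d_-)$ and*
$$\int|\Delta_l|^\alpha\le C\tau^\alpha,\qquad\|\Delta_l\|_\infty^\alpha\le C\ell\big(n^{-1/3}+\sqrt{L/n}\big).$$

*Proof.* There are at most $e^{C(L+b\ell)}$ $b$-boxes. Let $n_B$ count the observations of the first part in a box $B$, and let $N_{B,J}$ count those that also have $\epsilon_i\in J$. By (6), with probability tending to one,
$$(\sqrt{n_B}-\sqrt{En_B})^2+\big(\sqrt{N_{B,J}}-\sqrt{n_BP(\epsilon\in J)}\big)^2\le C(L+b\ell)\tag{8}$$
for all $b$, all $b$-boxes $B$ and all $J$. On this event the true function is acceptable, so $\hat f_l\in\mathcal A(d_-)$.

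We claim that
$$nh^\alpha\,\mathrm{Leb}\{|\Delta_l|>h\}\le C\ell^2(h^{-1/d}+L),\qquad\delta\le h\le4R.\tag{9}$$
Consider $w=\mathrm{Leb}\{\Delta_l>h\}$; the other sign is treated in the same way. We may assume $nw\ge\ell^2(h^{-1/d}+L)$.

Approximate each $\Delta_{l'}$, $l'\in S_0\cup S_1$, within $h'=h/(16M)$ by a piecewise polynomial $P_{l'}$ on $O(h^{-1/d})$ cells. Let $B^+$ be the product of $\{P_l\ge h-h'\}$ and the sets $\{P_{l'}\ge-h'\}$, $l'\ne l$. Let $B^-$ be the product of all the sets $\{P_{l'}\le h'\}$. Shrink all intervals to the grid $n^{-1}\mathbb Z$, which removes measure $o(w)$ from each factor. We obtain $b$-boxes with $b\le Ch^{-1/d}$ and volume at least $cw$. The sum $\sum_{l'}\Delta_{l'}$ is at least $3h/4$ on $B^+$ and at most $h/4$ on $B^-$. By (c1) and (8), $n_{B^\pm}\ge cnw$.

The residuals equal $\epsilon_i+\sum_{l'}\Delta_{l'}(X_{il'})$ plus a bounded constant. Take $z$ from (7) with $t=h/4$. Since $h\gg1/n$, there are $J,J^+,J^-\in\mathcal J$ with the following properties:

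- on $B^+$, $\epsilon_i\in J^+$ implies success, and $P(\epsilon\in J^+)\ge G(z+h/4)^2$;
- on $B^-$, success implies $\epsilon_i\in J^-$, and $P(\epsilon\in J^-)\le G(z)^2$.

By (8), $\sqrt D\ge c\sqrt{nwh^\alpha}-C\sqrt{L+b\ell}$. Acceptability of $\hat f$ now gives (9).

Integrating (9) proves the first bound. For the second, let $h=\|\Delta_l\|_\infty/2$, and assume $h\ge2\delta$, since otherwise the bound is clear. Lemma 1 and (9) give $nh^{\alpha+1/d}\le C\ell^2(h^{-1/d}+L)$. As $h^{1/d}\ge ch^\alpha$, we get $nh^{2\alpha}\le C\ell^2(h^{-\alpha}+L)$, which implies the bound. ∎

**Lemma 3.** *Fix $j\in T$ with $|T|\le3M$, an integer $k\le n/(L\ell)$, and a family of sets $B$ of cells with numbers $x_B\ge0$. Outside an event of probability $ne^{-cL\ell}+\sum_Be^{-x_B}$, a given part of the sample contains a $(j,k)$-subsample such that*
$$\mathrm{im}(B,W)\le C\ell^2\big\{\ell^2+x_B(\eta(W)+1/n)\big\}$$
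*for all $B$ in the family and all $W\in\mathcal W_T$.*

*Proof.* By (c1), the law of $X_T$ is a mixture giving weight $\kappa$ to the uniform law. Except with probability $ke^{-cn/k}\le ne^{-cL\ell}$, every cell receives at least $m$ draws from the uniform component. Keep the first $m$ in each cell. Given the mixture labels and cell labels, these observations are independent and uniform subject to their cells. Hence $E\tilde\lambda(B)=\lambda(B)$.

Let $V$ range over the powers of two up to $V_1\in[n,2n)$. There are families $\mathcal N_V$ with $\log|\mathcal N_V|\le CV\ell^2$ such that every $W\in\mathcal W_T$ has an approximant $W_V\in\mathcal N_V$ satisfying
$$0\le\sqrt W-\sqrt{W_V}\le V^{-1/2}.$$
To construct them, replace each $u_l$ by a piecewise polynomial on $\lceil CV\ell\rceil$ cells. On the bounded range of its argument, replace $\Psi$ by a step function with $O(\sqrt V)$ jumps. Round all parameters to multiples of $n^{-C}$. This approximates $\sqrt W$ within $V^{-1/2}/2$. Subtract that amount and take the positive part.

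After adding a grid of constants to $\mathcal N_V$, we can take $W_V$ constant whenever $V=1$ or $\eta(W)\le1/(4V)$. The largest such $V\le V_1$, denoted by $V_0$, satisfies $1/V_0\le8\eta(W)+1/n$.

For independent bounded variables $\phi_i$ and $\theta>0$, the inequality $e^{z-z^2/2}\le1+z+z^2/2$ gives, with probability at least $1-2e^{-x}$,
$$\Big|\sum(\phi_i-E\phi_i)\Big|\le\frac x\theta+\frac\theta2\sum(\phi_i^2+E\phi_i^2).$$
Apply this to $\phi=(W_{2V}-W_V)1_B$, for which $\phi^2\le4W1_B/V$. Take $x=x_B+CV\ell^2$ and $\theta=\zeta V$, with $\zeta$ a power of two in $[1/n,1]$. Write $\Sigma=\tilde\lambda(B)+\lambda(B)$ and $z=\ell^2+x_B/V_0$. By a union bound over the approximants, $V$ and $\zeta$, outside probability $e^{-x_B}$ every link with $V\ge V_0$ deviates from its mean by at most $Cz/\zeta+2\zeta\Sigma$.

If $\Sigma\le z$, the conclusion is immediate. Otherwise choose $\zeta\asymp\sqrt{z/\Sigma}$. The constant $W_{V_0}$ contributes no deviation, and $W-W_{V_1}$ contributes at most $C\sqrt\Sigma$ by Cauchy–Schwarz. Thus $|\tilde\lambda(B)-\lambda(B)|\le C\ell\sqrt{z\Sigma}$. Divide by $\sqrt{\tilde\lambda(B)}+\sqrt{\lambda(B)}\ge\sqrt\Sigma$ to finish. ∎

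**Proof of Theorem 1.** Condition on the first part, and assume the conclusions of Lemma 2 if $M\ge2$. If $M=1$ and $j\in S_0$, then $\Delta_l=0$ for $l\ne j$, which is all that is needed below.

Put $A=S_0\cup S_1$. When covariate $j$ is examined with the half-line $J$, the conditional success probability is
$$W(x)=P\Big\{\epsilon+f_j(x_j)+\sum_{l\ne j}(f_l-\hat f_l)(x_l)\in J\Big\}.$$
It belongs to $\mathcal W_T$ for every $T\supseteq A$, with $d'=d_-$. The numbers $\lambda_a=\lambda(\{a\})$ do not depend on $T$. Let $D^*$ be the contrast (3) with the success counts replaced by $\lambda(B)$ and $\lambda(B')$. Group sizes in (3) may equivalently be measured in cells.

*Part 1: irrelevant covariates.* Condition also on the second part. There are at most $e^{CL}$ triples $(T,j,k)$, and at most $e^{CL\ell}$ listed pairs and half-lines. Apply Lemma 3 with $x_B$ a large multiple of $L\ell$. All subsamples in Step 3 then exist with probability tending to one. Applying (6) given the covariates, we get with probability tending to one
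$$|\sqrt D-\sqrt{D^*}|\le4\sqrt{\ell^5L}\tag{10}$$
for all contrasts in Step 3 with $T\supseteq A$.

If $j\notin S_0$, then $W$ does not depend on $x_j$, so $D^*=0$. Hence
$$IC(S_0)\le16\ell^5L+|S_0|\ell^6L,$$
which is less than $IC(S)$ for every $S\supsetneq S_0$.

*Part 2: relevant covariates.* Fix $j\in S_0$ and put $\Lambda=\ell^7L$. We show that, with probability tending to one, some listed pair has $D^*\ge\Lambda$ for some $J$. This suffices. Indeed, if $j\notin S$, taking $T=S\cup A$ in (10) gives $IC(S)\ge\Lambda/2>IC(S_0)$. We may assume that all pairs of type (i) have $D^*<\Lambda$ for all $J$.

*(a) Separation of cell means.* Write $d'=d_j$ and $\rho^2=\ell^{C_0}r_n(d')$. The third term of (2) is at least $(L/n)^{2/\alpha}$. So if $\rho/2\le h\le2R$ and $k\asymp h^{-1/d'}$, then $h\gg1/n$ and $k\le Ch^{-\alpha}\le n/(L\ell)$. The second term of (2) also gives
$$k\le CK^{(4d+2)/(4d+1)}\le Cn^{2/3}.$$

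Define $\Gamma(t)^2=\int G(t+\sum_{l\ne j}\Delta_l(x_l))^2dx$. Then $\Gamma$ is nondecreasing, and $\|\Gamma-G\|_\infty\le C\tau^{\alpha/2}$ by Lemma 2. So (7) holds for $\Gamma$ when $t\ge C_1\tau$, for a large constant $C_1$. For smaller $t$, cover the corresponding interval of length $C_1\tau$ by steps of length $t$. In both cases some $|z|\le C$ satisfies
$$\Gamma(z+t)-\Gamma(z)\ge ct(t\vee\tau)^{\alpha/2-1}.$$

For $J=(y,\infty)$, the number $\lambda_a/m$ is the average of $\Gamma(f_j+c_2-y)^2$ over cell $a$, where $c_2$ is a bounded constant. Let $\rho/2\le h<\|f_j-\mathrm{med}f_j\|_\infty$, and take $k,B^\pm,b_0$ from Lemma 1. Using $t=h/4$, we can choose $J\in\mathcal J$ such that
$$\sqrt{\lambda_a}-\sqrt{\lambda_{a'}}\ge s\quad(a\in B^+,\ a'\in B^-),\qquad s^2=c\ell^{-1}nh^{2+1/d'}(h\vee\tau)^{\alpha-2}.$$
Our assumption on pairs of type (i) therefore gives
$$\min(b_0,L)\,s^2<\Lambda.\tag{11}$$

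First take $h=\|f_j-\mathrm{med}f_j\|_\infty/2$. By (11), either $h\le\tau$ or $nh^{2\alpha}\le Cnh^{\alpha+1/d'}\le C\ell^8L$. In both cases $h^\alpha\le\ell^C\sqrt{L/n}$. Together with Lemma 2, this shows that for every $J$,
$$\eta(W)\le\ell^C\big(n^{-1/3}+\sqrt{L/n}\big).\tag{12}$$

*(b) The total signal.* Let $w(h)=\mathrm{Leb}\{|f_j-\mathrm{med}f_j|>h\}$. Since $\rho^2\le\rho^2/4+\int_{\rho/2}^{2R}2hw(h)\,dh$, some $h\ge\rho/2$ has $h^2w(h)\ge c\rho^2/\ell$. Fix this $h$ and the corresponding $k,B^\pm,J$. Then
$$\sigma:=b_0s^2\ge c\ell^{-2}n(h\vee\tau)^{\alpha-2}\max(\rho^2,h^{2+1/d'}).\tag{13}$$
We claim that
$$\sigma\ge\ell^{C_0/2-C}\big(L+\sqrt{kL}\big).\tag{14}$$

Define $h_0$ by $h_0^{2+1/d'}=\rho^2$. If $h\vee h_0\ge\tau$, then (13) and the third term of (2) give
$$\sigma\ge c\ell^{-2}nh_0^{\alpha+1/d'}\ge c\ell^{C_0/2-2}L.$$
Otherwise,
$$\sigma\ge c\ell^{-2}n\tau^{\alpha-2}\rho^2\ge c\ell^{-5}\min\{n_*,\,L(n/L)^{2/\alpha}\}\rho^2\ge c\ell^{C_0-5}L.$$
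For large $C_0$, (11) now forces $s^2<\ell^7$ and $b_0\ge4L$.

If $L>K$, then $\rho\ge\delta$, so $k\le CK\le CL$ and (14) follows. If $L\le K$, then $s^2<\ell^7$ and $n\delta^{\alpha+1/d}=1$ imply $h\vee\tau\le\ell^C\delta$. Hence
$$\sigma/\sqrt k\ge\ell^{-C}n_*\rho^{2+1/(2d')}\ge\ell^{C_0-C}\sqrt L .$$
This proves (14).

*(c) The counts in the second part.* Let $F$ consist of the $L$ cells with largest $\lambda_a$ and the $L$ cells with smallest $\lambda_a$. These form a pair of type (i), so $\sqrt{\lambda_a}$ varies by at most $\ell^{7/2}$ outside $F$. From now on, all sums and maxima are over $a\notin F$.

Let $\bar\lambda$ be the average of these $\lambda_a$, and put
$$v_a=\lambda_a-\bar\lambda,\qquad V=\sum v_a^2,\qquad\Omega=\bar\lambda\sqrt{kL}+L.$$
At least $b_0/2$ cells of each of $B^\pm$ remain. Thus $\sum(\sqrt{\lambda_a}-x)^2\ge\sigma/4$ for every real $x$. Taking $x=0$ and $x=\sqrt{\bar\lambda}$ gives $k\bar\lambda\ge\sigma/4$ and $V\ge\bar\lambda\sigma/4\ge\sigma^2/(16k)$. By (14),
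$$V\ge\ell^{C_0/2-C}\Omega.\tag{15}$$
We also have $k\ge L$ and $\lambda_a\le2\bar\lambda+2\ell^7$. By (12) and $k\le Cn^{2/3}$, we have $\eta:=\eta(W)\le\ell^C\sqrt{L/k}$.

By Lemma 3 with $x_B=3|B|\ell$ for nonempty $B$, the subsample (4) for $(A,j,k)$ exists with probability tending to one. Put $\tilde\lambda_a=\tilde\lambda(\{a\})$ and $\xi_a=\tilde\lambda_a-\lambda_a$. For a set $B$ of $b$ cells, (4) gives
$$\Big|\sum_{a\in B}\xi_a\Big|\le2\sqrt{\lambda(B)z_b}+z_b,\qquad z_b=\ell^5(1+b\eta).$$
Divide the cells into $O(\ell)$ groups, in each of which $\xi_a$ has one sign and $\lambda_a+\bar\lambda$ lies in some interval $(t/2,t]$. Apply the last display to the $b$ largest values of $|\xi_a|$ in a group. The square of the $b$th largest is at most $C\ell^{10}\{t(b^{-1}+\eta)+(b^{-1}+\eta)^2\}$. Summing gives
$$\sum\xi_a^2\le\ell^C(\bar\lambda+1+k\bar\lambda\eta+k\eta^2)\le\ell^C\Omega=o(V).$$
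Condition (4) also gives $\max\tilde\lambda_a\le\ell^C(\bar\lambda+1)$ and $\sum\tilde\lambda_a\le2k\bar\lambda+2z_k\le Ck\bar\lambda$. The last step uses $z_k\le\ell^C\sqrt{kL}\le\sigma$.

Given the covariates, the counts $N_a$ are independent, with mean $\tilde\lambda_a$ and variance at most $\tilde\lambda_a$. So $\sum v_aN_a$ has mean $V+o(V)$ and variance at most $\ell^C\Omega V=o(V^2)$. By the inequalities of Chebyshev and Markov, and by (6), with probability tending to one
$$\sum v_aN_a\ge V/2,\qquad U:=\sum(N_a-\bar\lambda)^2\le\ell(k\bar\lambda+V),\qquad\max N_a\le\ell^C(\bar\lambda+1).$$

*(d) A pair of type (ii) succeeds.* Work on the last event, and suppose that all pairs of type (ii) for this $A,J,F$ have $D^*<\Lambda$. Let $b_t$ be the size of the smaller set in the pair at level $t$. The number $\bar\lambda$ lies between the averages of $\lambda_a$ over the two sets, and $\sum v_a=0$. Therefore
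$$\Big|\sum_{a:N_a>t}v_a\Big|\le2\sqrt{\Lambda\bar\lambda b_t}+\Lambda.$$
Let $t_0$ be an integer nearest to $\bar\lambda$. Then $\sum(N_a-t_0)^2\le4U$, so $b_t\le4U/(t-t_0+1/2)^2$. Summing over $0\le t<\max N_a$, we obtain
$$V/2\le\sum v_aN_a\le C\ell\sqrt{\Lambda\bar\lambda U}+\Lambda\max N_a\le\ell^C\big(\Omega+\sqrt{\Omega V}\big).$$
This contradicts (15) when $C_0$ is large. ∎

**Proof of Proposition 1.** Repeat the preceding proof with $d'=d$ and the new threshold. Now $\Gamma=G$, so we may take $\tau=0$. The term $n^{-1/3}$ disappears from (12), and the bound $k\le Cn^{2/3}$ is no longer needed.

Only the last step of (b), where $L\le K$, changes. There $\rho/2\le h\le\ell^C\delta$, and (13) gives
$$\sigma/\sqrt k\ge c\ell^{-2}n\rho^2h^{\alpha-2+1/(2d)}.$$
The right side is monotone in $h$. Evaluating it at the two endpoints shows that it is at least
$$\ell^{-C}\sqrt K\,\min\big\{(\rho/\delta)^{\alpha+1/(2d)},\ (\rho/\delta)^2\big\}.$$
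Since $(\rho/\delta)^2\ge\ell^{C_0}(L/K)^\vartheta$, this is at least $\ell^{C_0/2-C}\sqrt L$, as (14) requires. ∎

We turn to the lower bound. For a joint density $Q(y,z)$ with $y\in\mathbb R$, define $H_Q(t)$ by translating the first argument only. The next lemma combines Marchaud's doubling argument with a finite-difference analogue of an inequality of Lions and Villani (1995). Related bounds for the Fisher information of convolutions appear in Bobkov, Chistyakov and Götze (2014).

**Lemma 4.** *If $Q(y,z)=\int g(y-\theta)\nu(\theta,z)\,d\theta$ for densities $g$ and $\nu$, then*
$$H_Q(t)\le\tfrac12H_Q(2t)+CH_g(t)H_\nu(t).$$

*Proof.* Let $a_0,a_1,a_2$ be the values of $Q$ at $y-t,y,y+t$. Put $\omega=a_0-2a_1+a_2$ and $\Sigma=a_0+2a_1+a_2$. With $u^\pm=u(\cdot+t/2)\pm u(\cdot-t/2)$, we have $\omega=g^-*\nu^-$ and $\Sigma=g^+*\nu^+$. By Cauchy–Schwarz,
$$\int\frac{\omega^2}{\Sigma}\le\int\frac{(g^-)^2}{g^+}\int\frac{(\nu^-)^2}{\nu^+}\le4H_g^2(t)H_\nu^2(t).$$

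Let $\psi(a,b)=(b-a)^3/(a+b)^2$, with $0/0=0$. We claim that, for absolute constants $C_1,C_2$,
$$(\sqrt{a_0}-2\sqrt{a_1}+\sqrt{a_2})^2\le C_1\omega^2/\Sigma+C_2\{\psi(a_0,a_1)-\psi(a_1,a_2)\}.\tag{16}$$
By homogeneity take $\Sigma=1$, and put $x=a_2-a_0$. The left side is at most $C(\omega^2+x^4)$, by Taylor expansion near $\omega=x=0$ and boundedness elsewhere. If $|\omega|\le1/2$, then $|x|\le3/4$ and
$$\psi(a_0,a_1)-\psi(a_1,a_2)=\frac{(x-\omega)^3}{2(1-x)^2}-\frac{(x+\omega)^3}{2(1+x)^2}\ge2x^4-C|\omega|x^2-C\omega^2\ge x^4-C\omega^2.$$
If $|\omega|>1/2$, the final bound holds because $|\psi|\le1$. This proves (16).

The two $\psi$ terms are integrable translates of each other, so they cancel when (16) is integrated. Finally, take $L_2$ norms in
$$2(\sqrt{a_1}-\sqrt{a_0})=(\sqrt{a_2}-\sqrt{a_0})-(\sqrt{a_0}-2\sqrt{a_1}+\sqrt{a_2}).\qquad∎$$

Let $\mu$ be the law of $\sin(2\pi\Phi)$ for uniform $\Phi$. Its density is at least $1/\pi$ on $(-1,1)$.

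**Lemma 5.** *Let $\bar Q(y,z)=\int Q(y-hv,z)\,\mu(dv)$. For every $|u|\le1$,*
$$\Big\{\int\frac{(Q(y-hu,z)-\bar Q(y,z))^2}{\bar Q(y,z)}\,dy\,dz\Big\}^{1/2}\le C\sum_{i\ge0}2^{i/2}\sup_{|t|\le2^{1-i}h}H_Q(t).$$

*Proof.* By symmetry let $u\le0$. Let $Q_i$ be the average of $Q(y-hv,z)$ over $v\in[u,u+2^{-i}]$, and put $Q_{-1}=\bar Q$. Both $Q_i$ and $Q_{i-1}$ are at most $\pi2^i\bar Q$. They are mixtures of translates of $Q$ that are at most $2^{1-i}h$ apart. By convexity of the squared Hellinger distance,
$$\int(Q_i-Q_{i-1})^2/\bar Q\le C2^i\sup_{|t|\le2^{1-i}h}H_Q^2(t).$$
Since $Q_i\to Q(y-hu,z)$ almost everywhere, the triangle inequality and Fatou's lemma finish the proof. ∎

Bumps with random signs are unsuitable for the weak component, because their fixed magnitudes can reveal its covariate. We use a random phase instead.

**Lemma 6.** *For $k\ge8$ there is a random smooth function $U:[0,1]\to[-1,1]$ with $\|U^{(i)}\|_\infty\le C_ik^i$ for all $i$, such that:*

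- *(a) $U(x)$ has law $\mu$ for every $x$;*
- *(b) for every realization of $U$, $U(X)$ has law $\mu$ when $X$ is uniform;*
- *(c) $U(x)$ is independent of the collection of values of $U$ at circular distance more than $2/k$ from $x$.*

*Proof.* Let $\chi$ be the distribution function of the convolution of the uniform law on $[1,2]$ with a smooth density supported in $[-1/2,1/2]$. For $\phi\in[0,1)$, let $\zeta_\phi$ be the inverse of $v\mapsto v+\phi\chi(v)$. It maps $[0,4]$ onto $[0,4-\phi]$, with slope one near both ends.

Let $\Phi_0,\dots,\Phi_{k-1}$ be independent and uniform on $\mathbb R/\mathbb Z$, and put $\Phi_k=\Phi_0$. Let $\phi_a\in[0,1)$ represent $\Phi_a-\Phi_{a+1}$. On $[a/k,(a+1)/k]$ define
$$\Theta(x)=\Phi_a+\zeta_{\phi_a}(4(kx-a))\pmod 1,\qquad U(x)=\sin2\pi\Theta(x).$$
The pieces join smoothly, and the derivative bounds and (c) are immediate. Property (a) holds because $\Phi_a$ is independent of $\phi_a$.

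For (b), let $\omega$ be continuous and 1-periodic with mean zero, and let $\Omega$ be its periodic primitive. The definition of $\chi$ gives $\int\omega(\Phi_a+v)\chi'(v)\,dv=0$. So the integral of $\omega(\Theta)$ over cell $a$ is
$$\frac1{4k}\int_0^{4-\phi_a}\omega(\Phi_a+v)\{1+\phi_a\chi'(v)\}\,dv=\frac{\Omega(\Phi_{a+1})-\Omega(\Phi_a)}{4k}.$$
These terms sum to zero, so $\Theta(X)$ is uniform. ∎

**Proof of Theorem 2.** We distinguish two cases according to the largest term of (2).

*Part 1: the third term is largest.* Fix a smooth $\varphi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals one on $[-1/2,1/2]$. Take the known function $f_1(x)=Rx/4$, and take $f_j(x)=h\varphi((x-1/2)/w)$, where $h=cw^{d'}$ and $nwh^\alpha=L/\ell^2$. Then $f_j\in\mathcal H(d')$ and $\|f_j\|^2\ge ch^2w\ge c\ell^{-4}r_n(d')$.

Round the argument of $f_j$ down to a multiple of $n^{-5}$. This changes the law of the sample by $o(1)$ in total variation. Let $g_x$ be the resulting density of $Y-f_1(X_1)$ given $X_j=x$, and put $g_*=\int g_x\,dx$. Then $g_x\le n^5g_*$. For $a\le n^5b$ we have $a\log(a/b)-a+b\le C\ell(\sqrt a-\sqrt b)^2$. Together with convexity, this gives
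$$n\int KL(g_x,g_*)\,dx\le Cn\ell\int\|\sqrt{g_x}-\sqrt g\|_2^2\,dx\le Cn\ell wh^\alpha=o(L).$$
The reference law with error density $g_*$ does not depend on $j$. Fano's inequality over $j=2,\dots,p$ proves the claim.

*Part 2: one of the first two terms exceeds the third.* The first term equals $\delta^2L/K$. The second is at most $\delta^2(L/K)^{2d/(4d+1)}$, and the third is at least $\delta^2(L/K)^{2/\alpha}$. Hence $L\le K$. For a small constant $c_0$, put
$$h^2=c_0\ell^{-4}\max\big\{L/n_*,\ (\sqrt L/n_*)^{4d'/(4d'+1)}\big\},\qquad k=\lfloor ch^{-1/d'}\rfloor,\qquad\sigma=\ell^4n_*h^2.$$
Then $h\le\delta$ and $\min(\sigma,\sigma^2/k)\le Cc_0L$.

Convolving $g$ with $N(0,n^{-4})$ changes the law of the sample by $o(1)$ in total variation. So we may assume that $g>0$ and $H_g^2(t)\le C\min(|t|^\alpha,n^4t^2)$. We now use the second moment method for mixtures (Ingster and Suslina, 2003).

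*The priors.* Take $f_j=hU$ with $U$ from Lemma 6. Then $f_j\in\mathcal H(d')$ and $\|f_j\|^2=h^2/2\ge\ell^{-5}r_n(d')$. Independently, take
$$f_1(x)=Rx/4+\sum_{b=0}^{\lceil K\rceil}\theta_b\,\varphi(Kx-b).$$
The $\theta_b$ are i.i.d. with a density $\varpi$ supported in $[-c\delta,c\delta]$ and with Fisher information $O(\delta^{-2})$. For small $c$, $f_1\in\mathcal H(d)$ and $\|f_1\|\ge c_1$.

Let $P_j$ be the resulting mixture law of the sample. Under the reference law $P_0$, let $Y_i=f_1(X_{i1})+\bar\epsilon_i$, with the same prior for $f_1$ and with i.i.d. errors of density $\bar g=\int g(\cdot-hu)\,\mu(du)$. Let $\mathcal G$ be the event that the support of every bump contains at most $4n/K$ of the $X_{i1}$. It has the same probability under all these laws, and that probability tends to one.

For $I\subseteq\{1,\dots,n\}$ and $u\in[-1,1]^I$, define
$$a_i(u_i)=\frac{g(\bar\epsilon_i-hu_i)}{\bar g(\bar\epsilon_i)}-1,\qquad\Lambda_I(u)=E_0\Big[\prod_{i\in I}a_i(u_i)\ \Big|\ (X_{i1},Y_i)_{i\le n}\Big].$$
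The likelihood ratio is
$$Z_j=\frac{dP_j}{dP_0}=\sum_IE_U\,\Lambda_I\big((U(X_{ij}))_{i\in I}\big).\tag{17}$$

*The size of one term.* Call $i\in I$ *isolated* if no other $X_{i'1}$, $i'\in I$, lies within $4/K$ of $X_{i1}$. Let $\iota(I)$ be the number of isolated elements. We claim that, for every $u$,
$$E_0[\Lambda_I(u)^21_{\mathcal G}]\le w_I:=E\big[\beta^{\iota(I)}\beta_1^{|I|-\iota(I)}\big],\qquad\beta=C\ell^2h^2\delta^{\alpha-2},\quad\beta_1=C\ell^2h^\alpha.\tag{18}$$

Assign to each isolated $i$ a bump that equals one at $X_{i1}$. These bumps have disjoint supports, each containing no other element of $I$. By Jensen's inequality, the second moment can only increase if we also condition on all the other coefficients $\theta_b$. Given those coefficients and the covariates, the assigned bumps form independent blocks, and $\bar\epsilon_i$ is observed for nonisolated $i$. The conditional expectation and its second moment therefore factorize.

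A nonisolated $i$ contributes $E_0a_i(u_i)^2$. Apply Lemma 5 to $g$. Since $\alpha\ge1$, each of the first $C\ell$ terms of the series is $O(h^{\alpha/2})$. The remaining terms sum to $O(h)$, because $H_g(t)\le Cn^2|t|$. So this contribution is at most $\beta_1$.

For an isolated $i$, subtract the known part of $f_1$ from the responses in its block. Observation $i$ becomes $y=\theta+\bar\epsilon_i$. The others become $z_l=\theta\varphi_l+\bar\epsilon_l$, with known $\varphi_l\in[0,1]$. The joint density of $(\theta,z)$ is $\nu(\theta,z)=\varpi(\theta)\prod_l\bar g(z_l-\theta\varphi_l)$. On $\mathcal G$, for $0<t\le2\delta$,
$$H_\nu^2(t)\le C(t/\delta)^2+C(n/K)t^\alpha\le C(t/\delta)^\alpha.$$
With $Q=g*\nu$, Lemma 4 and $\alpha\ge1$ give
$$\frac{H_Q(t)}t\le\frac{H_Q(2t)}{2t}+C\delta^{\alpha/2-1}.$$
Iterate until the argument exceeds $\delta$, and then use $H_Q\le H_g$. This yields
$$H_Q(t)\le Ct\,\delta^{\alpha/2-1}\log(4\delta/t),\qquad0<t\le2\delta.$$
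Under $P_0$ the block has density $\bar Q$, and $E_0[a_i(u_i)\mid y,z]=Q(y-hu_i,z)/\bar Q(y,z)-1$. By Lemma 5 its second moment is at most $\beta$. This proves (18).

*Summing the terms.* Among $l$ independent uniform points, the probability that each has another within circular distance $4/k$ is at most
$$p_l(k)=\min(1,16l/k)^{l/2}.$$
Indeed, a graph without isolated vertices has a dominating set of at most $l/2$ vertices. There are at most $2^l$ choices of this set, and each remaining point falls near it with probability at most $4l/k$.

Split each $I$ into its isolated and nonisolated elements. For $0\le x\le e$,
$$\sum_Ix^{|I|}w_I\le e^{xn\beta}\sum_{l\ge0}\frac{(xn\beta_1)^l}{l!}p_l(K)\le2\exp\Big\{xn\beta+\frac{Cx^2n^2\beta_1^2}K\Big\}\le2e^{C\sigma x}.\tag{19}$$
The second inequality uses $l^l\le e^ll!$ and $\sum_l y^l/\sqrt{l!}\le\sqrt2e^{y^2}$. The third uses $n\beta\le C\sigma$ and
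$$n^2\beta_1^2/K=C\ell^4K(h/\delta)^{2\alpha}\le C\ell^4K(h/\delta)^2=C\sigma.$$

Under $P_0$, column $j$ of the design is independent of $(X_{i1},Y_i)_{i\le n}$. Also, $\Lambda_I$ integrates to zero against $\mu$ in each argument. So the terms of (17) are orthogonal on $\mathcal G$: for two different sets, integrate over an $X_{ij}$ whose index belongs to just one of them, and use Lemma 6(b).

By Lemma 6(a) and (c), the term indexed by $I$ vanishes unless every $X_{ij}$, $i\in I$, has another such point within circular distance $2/k$. By Jensen's inequality and (18), its second moment on $\mathcal G$ is at most $w_I\,p_{|I|}(k)$.

Write $p_l(k)=e^{-l}x_l^l$ with $x_l=e\min(1,4\sqrt{l/k})$. Then (19) gives, for small $c_0$,
$$E_0[Z_j^21_{\mathcal G}]\le2\sum_{l\ge0}e^{C\sigma x_l-l}\le Ce^{C\min(\sigma,\sigma^2/k)}\le C\sqrt p.$$
For any selector, the events $\{\tilde S=\{1,j\}\}$ are disjoint. Two applications of Cauchy–Schwarz therefore yield
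$$\frac1{p-1}\sum_{j=2}^pP_j(\tilde S=\{1,j\})\le P_0(\mathcal G^c)+\Big(\frac{C\sqrt p}{p-1}\Big)^{1/2}\to0.\qquad∎$$
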